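\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\aff}{aff}
\newcommand{\E}{\mathbb E}
\newcommand{\Tg}{T_{\rm gen}}
\newcommand{\Tc}{T_{\rm cont}}

\title{The Price of Navigation for a Given Reward Table\\
in Average-Reward Policy Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns from one trajectory has to travel to the state--action
pairs it wants to sample. Recent work shows that, for average-reward policy
identification at high accuracy, this travel raises the worst-case sample
complexity by logarithmic factors at most. That worst case ranges over reward
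tables as well as transition kernels, although the learner is told the table.
We show that the conclusion fails once the table is fixed. With $A$ actions
and diameter $D$, there is a table for which a trajectory needs $\min\{A,D\}$
times as many samples as a generative model, up to one logarithm. The gap
occurs with two successors per state--action pair and persists as the error
tends to zero. We also give explicit formulas for the high-accuracy complexity
of both access models as functions of the table. They are tight up to
logarithms for every table that is not dominated by a few states, and
$\min\{A,D\}$ is the largest gap among these tables.
\end{abstract}

\noindent{\small\textbf{Keywords:} average reward, policy identification,
lower bounds, generative models}

\section{Introduction}
In many control problems the rewards are specified by a designer and only the
dynamics must be learned. A generative model supplies transitions from any
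state--action pair on request. A running system supplies them only from its
current state. The ratio between the two sample complexities measures the
price of navigation.

\citet{wang} showed that this price is polylogarithmic in the worst case.
With $S$ states, $A$ actions and diameter $D$, both models need
$\widetilde\Theta(SAD/\epsilon^2)$ samples to identify an $\epsilon$-optimal
policy, provided that transitions are sparse or $\epsilon$ is small. The upper
bound there covers all reward tables, and the lower bound uses one specially
chosen table. As that paper points out, the lower bound cannot hold for all
tables. This leaves a question: for the table that the learner actually has,
is a trajectory as good as a generative model?

We show that it can be polynomially worse, and we determine by how much. Write
$c_{sa}=\max r-r_{sa}$ for the cost of a pair, and put
\begin{equation}\label{eq:K}
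 \Delta=\max_s\min_a c_{sa},\qquad
 K(t)=\sum_{s,a}\min\Bigl\{1,\frac{t\Delta}{c_{sa}}\Bigr\},
\end{equation}
where a pair of zero cost contributes one. Over kernels with diameter at most
$D$ and optimal bias span at most $H$, the leading terms of the two
complexities are
\[
 \frac{H\Delta\,K(1)}{\epsilon^2}\quad\text{(generative)},\qquad
 \frac{H\Delta\,K(D)}{\epsilon^2}\quad\text{(one trajectory)}.
\]
These are upper bounds for every table. They are also lower bounds under the
conditions of Corollary~\ref{cor:match}. The price of navigation is then
$K(D)/K(1)$. It equals one for binary rewards and for rewards that depend only
on the state. It can be of order $\min\{A,D\}$ when most actions are expensive
compared with the differences between states, as in a maintenance problem with
many costly interventions.

\paragraph{Our approach.}
Playing a cheapest action in every state costs at most $\Delta$ per step. A
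good policy therefore uses a pair of cost $c\gg\Delta$ with frequency
$O(\Delta/c)$, and a generative learner can cut its samples of that pair by the
same factor. The kernel can cancel this saving on a trajectory. It places a
wait of about $c/\Delta$ steps before the pair. The wait makes each sample
slower to obtain, but a good policy can still use the pair at the frequency
that its cost allows. Only the diameter limits the length of the wait, which
explains the argument $D$ in $K(D)$.

A lower bound for a prescribed table cannot choose its rewards, even on the
edges used for routing. We first choose a potential function that absorbs the
given costs. We then solve for transition probabilities under which a constant
fraction of the pairs, by weight, are tied for optimality. For the upper
bounds, a time change with a different rate for each pair equalizes the costs.

\paragraph{Related work.}
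The closest work is \citet{wang}. From it we take the division into a pilot
and a collection phase, inverse-count exploration, coverage of stationary
flows, and the use of disjoint output events in the lower bound. Optimistic
collection of prescribed samples goes back to \citet{gosprl}. In the generative
model, the worst-case rate $SAH/\epsilon^2$ was attained by \citet{zc24}, and
its logarithm was sharpened by \citet{zc26}. The lower bounds of \citet{wwy}
and \citet{zc26} choose their own rewards. For stochastic shortest paths,
\citet{ctpl} obtain generative rates that depend on the smallest cost. We know
of no earlier minimax rate for a general prescribed table.

Other differences between the access models are known. \citet{agp} show how
navigation constraints enter instance-dependent complexity as $\delta\to0$.
\citet{tdk}, following \citet{ctpl}, prove an exponential online lower bound on
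instances of exponential diameter. Our separation is in the coefficient of
$1/\epsilon^2$, over all kernels of a fixed diameter.

Sections~\ref{sec:setting} and~\ref{sec:results} state the problem and the
results. Sections~\ref{sec:alg} and~\ref{sec:overview} treat the upper bounds,
and Section~\ref{sec:lower} constructs the hard kernels. The appendices
complete the proofs.

\section{Setting}\label{sec:setting}
A \emph{row} is a pair $i=(s,a)$, with state $s_i=s$ and unknown successor
distribution $P_i$. The table $r\in[0,1]^{SA}$ is fixed throughout. We work
with the costs $c_i=\max r-r_i$ and write
\[
 \underline c_s=\min_a c_{sa},\qquad \Delta=\max_s\underline c_s,\qquad
 R=\max_i c_i,\qquad \phi_i=\max\{1,c_i/\Delta\}.
\]
If $\epsilon\ge\Delta$, cheapest actions are $\epsilon$-optimal and no samples
are needed. We therefore assume $0<\epsilon\le\Delta$. For $t\ge1$, the count
in \eqref{eq:K} is $K(t)=\sum_i\min\{1,t/\phi_i\}$. Each state contributes
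between $1$ and $A$ to it.

The diameter is the largest, over ordered pairs of states, of the minimal
expected travel time. When it is finite, the optimal average cost
$\rho^*\in[0,\Delta]$ is the same from all states, and the equation
\begin{equation}\label{eq:bellman}
 \rho^*+h^*(s)=\min_a\{c_{sa}+P_{sa}h^*\}
\end{equation}
has a solution \citep{puterman}. By optional stopping and $\rho^*\ge0$, the
difference $h^*(s)-h^*(s')$ is at most the expected cost of any route from $s$
to $s'$ of finite expected length.

Let $\mathcal M(D,H,d)$ consist of the kernels that have diameter at most the
integer $D$, at most $d$ successors per row, and a solution of
\eqref{eq:bellman} with $\max h^*-\min h^*\le H$. The span never exceeds $DR$,
so $H=DR$ imposes no span constraint. Likewise $d=S$ imposes no support
constraint.

A learner knows $r,D,H,d,\epsilon,\delta$. With probability at least
$1-\delta$, on every kernel in the class, it must output a deterministic
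stationary policy whose average cost is at most $\rho^*+\epsilon$ from every
state. Let $\Tg$ be the least number of adaptive generative queries that
suffices. Let $\Tc$ be the least number of steps that suffices on one
trajectory from an arbitrary initial state. These are the class complexities
of \citet{wang}, with the table held fixed. The notation $\widetilde O$ hides
polylogarithmic factors in $S,A,D,H/\epsilon$ and $1/\delta$.

Finally, $\Omega$ is the set of stationary flows: probability vectors $\mu$ on
rows with $\sum_a\mu_{sa}=\sum_i\mu_iP_i(s)$ for all $s$.

\section{Main Results}\label{sec:results}
\subsection{Upper Bounds}
\begin{theorem}[Upper bounds for every table]\label{thm:upper}
For every table, $H\ge R$, $0<\epsilon\le\Delta$ and $\delta\in(0,1)$,
\[
 \Tg=O\Bigl(\frac{H\Delta K(1)}{\epsilon^2}\log\frac{SAH}{\Delta\delta}\Bigr),
 \qquad
 \Tc=\widetilde O\Bigl(\frac{H\Delta K(D)}{\epsilon^2}+dSAD\Bigr).
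\]
\end{theorem}
The generative logarithm does not involve $\epsilon$. This is what allows the
separation below to hold uniformly as $\epsilon\to0$.

\subsection{Matching Rates and Separation}
The hard kernels reserve up to three states for special roles. Let $K^\circ(t)$
be the sum $K(t)$ without the three states that contribute most to it. Let $x$
be a state with a zero-cost action, and let $R^\circ$ be the largest cost at
the other states. If there are several choices of $x$, take one that maximizes
$R^\circ$. Then $\Delta\le R^\circ\le R$. Put $H^\circ=\min\{H,DR^\circ\}$ and
$k=\lceil\log_AS\rceil$.

\begin{theorem}[Lower bounds for every table]\label{thm:lower}
Let $S\ge11$, $A\ge2$, $d\ge2$, $D\ge128k$ and $\delta\le1/16$. For every
table, $H\ge128kR$ and $0<\epsilon\le\Delta/40$,
\[
 \Tg=\Omega\Bigl(\frac{H^\circ\Delta K^\circ(1)}{\epsilon^2}
      \log\frac1\delta\Bigr),\qquad
 \Tc=\Omega\Bigl(\Bigl[\frac{H^\circ\Delta K^\circ(D)}{\epsilon^2}+SAD\Bigr]
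      \log\frac1\delta\Bigr),
\]
with absolute implied constants.
\end{theorem}

Call a table \emph{regular} if $R^\circ\ge R/2$ and $K^\circ(t)\ge K(t)/2$ for
$t\in\{1,D\}$. The second condition is automatic when $S\ge6A$. Both hold when
$S\ge11$ and $r_{sa}$ is a state reward minus an action cost: then
$R^\circ=R$, and the contributions of any two states differ by a factor of at
most two.

\begin{corollary}[The price of navigation]\label{cor:match}
Assume the conditions of Theorem~\ref{thm:lower}, a regular table, and
$H\le DR$. Then
\[
 \Tg=\widetilde\Theta\Bigl(\frac{H\Delta K(1)}{\epsilon^2}\Bigr).
\]
If $d=O(1)$, or if $\epsilon^2\le H\Delta K(D)/(dSAD)$, then also
\[
 \Tc=\widetilde\Theta\Bigl(\frac{H\Delta K(D)}{\epsilon^2}+SAD\Bigr).
\]
In either case, the class without a span constraint $(H=DR)$ satisfies
\[
 \frac{\Tc}{\Tg}=\widetilde\Theta\Bigl(\frac{K(D)}{K(1)}\Bigr),
 \qquad 1\le\frac{K(D)}{K(1)}\le\min\Bigl\{A,D,\frac R\Delta\Bigr\}.
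\]
\end{corollary}
\begin{proof}
Regularity gives $H^\circ\ge H/2$, so the two theorems match. Since
$K(1)\ge SA\Delta/R$, the first term of $\Tc$ is at least $SAD$ when $H=DR$.
The last inequality follows from $K(D)\le\min\{SA,DK(1)\}$ and
$K(1)\ge\max\{S,SA\Delta/R\}$.
\end{proof}

A table with three reward values attains the largest price.

\begin{corollary}[Separation]\label{cor:sep}
Let $S\ge11$, $A\ge2$, $d\ge2$, $H=D\ge128k$ and $F=\min\{A,D\}$. Define
\[
 r_{11}=1,\qquad r_{s1}=1-1/F\quad(s\ge2),\qquad r_{sa}=0\quad(a\ge2).
\]
For all $\epsilon\le1/(40F)$ and $\delta\le1/16$,
\[
 \Tg=O\Bigl(\frac{SAD}{F^2\epsilon^2}\log\frac{SAD}\delta\Bigr),\qquad
 \Tc=\Omega\Bigl(\frac{SAD}{F\epsilon^2}\log\frac1\delta\Bigr),\qquad
 \frac{\Tc}{\Tg}=\Omega\Bigl(\frac{\min\{A,D\}}{\log(SAD)}\Bigr).
\]
\end{corollary}
\begin{proof}
Here $\Delta=1/F$, $R=R^\circ=1$, $K(1)=S(1+(A-1)/F)\le2SA/F$ and
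$K^\circ(D)=(S-3)A$. Apply the two theorems.
\end{proof}

\subsection{Comparison with Prior Bounds}
The table below lists leading terms without logarithms. Its last column
evaluates them on the example of Corollary~\ref{cor:sep} with $A=D$.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Access & Source & General table & Example\\\midrule
Generative & \citet{zc24,zc26} & $SA(H+1)/\epsilon^2$ & $SA^2/\epsilon^2$\\
Trajectory & \citet{wang} & $SA(H+1)/\epsilon^2$ & $SA^2/\epsilon^2$\\
Generative & This paper & $H\Delta K(1)/\epsilon^2$ & $S/\epsilon^2$ (tight)\\
Trajectory & This paper & $H\Delta K(D)/\epsilon^2$ & $SA/\epsilon^2$ (tight)\\
\bottomrule
\end{tabular}
\end{center}
The hard table of \citet{wang} is binary, so it has $K(1)=K(D)$ and agrees
with our formulas. The algorithm of that paper has advantages that ours lacks.
It takes no structural inputs, it has a bit-complexity guarantee, and its
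startup term can be smaller, for instance when $d>D$.

\section{Algorithm}\label{sec:alg}
Both learners choose integer quotas $q_i\ge1$, obtain $q_i+L$ fresh samples
from each row, and apply the same output rule. The shared parameters are
\[
 \alpha=\frac{\Delta}{\lceil20\Delta/\epsilon\rceil}
   \in\Bigl[\frac\epsilon{21},\frac\epsilon{20}\Bigr],\qquad
 L=\Bigl\lceil\ln\frac{144S^2AH}{\Delta\delta}\Bigr\rceil,\qquad
 N=\Bigl\lceil\frac{32LH\Delta}{\alpha^2}\Bigr\rceil.
\]

\subsection{Sampling Allocation}
The quotas should satisfy
\begin{equation}\label{eq:cover}
 \sum_i\frac{\mu_i}{q_i}\le\frac1{2N}\sum_i\mu_i\phi_i
 \qquad\text{for all }\mu\in\Omega.
\end{equation}
\citet{wang} bounds the left side by the same number for all flows. Condition
\eqref{eq:cover} allows weaker coverage of expensive flows. The generative
learner meets it by taking $q_i=\lceil2N/\phi_i\rceil$. The trajectory learner
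obtains its quotas from a pilot.

\subsection{Exploration and Collection}
A \emph{run} consists of $m$ consecutive episodes of $4D$ steps, with no
resets. Put
\[
 T=4Dm,\quad J=\lceil2^{16}\ln(2T)\rceil,\quad \eta=\frac\delta{4J+6},\quad
 \Lambda=(d+1)\ln(T+1)+\ln\frac{SA}\eta,
\]
and take the least positive integer $m$ for which
\begin{equation}\label{eq:m}
 m\ge2^{25}SA\bigl(\Lambda\ln(T+1)+L\bigr),\qquad
 T\ge2^{15}NK(D)\log_2(T+1).
\end{equation}

At the start of an episode, let $n_i$ and $\widehat P_i$ be the visit count
and the empirical distribution of row $i$ in the current run. With
$\aff(p,p')=\sum_s\sqrt{p(s)p'(s)}$, define
\[
 \mathcal P_i=\{p:\ n_i(1-\aff(p,\widehat P_i))\le\Lambda\}.
\]
This is the whole simplex if $n_i=0$. Given an auxiliary reward $b\ge0$ for
the episode, the learner computes, as in \citet{joa},
\[
 U_0=0,\qquad
 U_j(s)=\max_a\Bigl\{b_{sa}+\max_{p\in\mathcal P_{sa}}pU_{j-1}\Bigr\}.
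\]
When $j$ steps remain it plays an action attaining $U_j$, with ties broken
deterministically.

The first run is the pilot. It uses
\[
 b_i=\frac{\min\{1,D/\phi_i\}}{n_i+1},
\]
and it sets $q_i$ to one plus the final count of row $i$. Then $J$ collection
runs follow. In each of their episodes, $b$ is the indicator of the rows that
have fewer than $q_i+L$ post-pilot samples when the episode starts. The output
rule receives the first $q_i+L$ such samples of each row.

\subsection{Output Rule}\label{sec:output}
We use a row-dependent version of the time change of \citet{schweitzer}. For
$\theta\in\{0,\alpha,2\alpha,\dots,\Delta\}$, let
\[
 \lambda_i=\frac1{\phi_i+2N/q_i},\qquad
 Q_i=\lambda_iP_i+(1-\lambda_i)\mathbf 1_{s_i},\qquad
 f_i^\theta=\lambda_i(c_i-\theta)\in[-\Delta,\Delta].
\]
To sample from $Q_i$, toss a coin of bias $\lambda_i$. On heads use the next
sample of $P_i$, and on tails return $s_i$. Let $\widehat Q_i$ be the empirical
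distribution of $N$ such samples. Put $\gamma=1-\alpha/H$, and let $V_\theta$
be the fixed point of the monotone $\gamma$-contraction
\begin{equation}\label{eq:operator}
 (\mathcal T_\theta V)(s)=\operatorname{clip}_{[0,2H]}
   \min_a\{f^\theta_{sa}-\alpha+\gamma\widehat Q_{sa}V\}.
\end{equation}
Accept $\theta$ if $\max V_\theta\le H$. For the smallest accepted $\theta$,
output a policy that attains the minimum in \eqref{eq:operator} at $V_\theta$.
If a quota is unmet, the samples run out, or nothing is accepted, output any
policy.

\section{Proof Overview}\label{sec:overview}
Theorem~\ref{thm:upper} follows from two lemmas, proved in
Appendix~\ref{app:upper}. Both assume the conditions of that theorem and
$P\in\mathcal M(D,H,d)$.

\begin{lemma}[Sufficient samples]\label{lem:stat}
Fix quotas satisfying \eqref{eq:cover}. Given $q_i+L$ independent samples from
each row, the output rule returns an $\epsilon$-optimal policy with probability
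at least $1-\delta/2$.
\end{lemma}

\begin{lemma}[Pilot and collection]\label{lem:collect}
With probability at least $1-\delta/2$, the pilot quotas satisfy
\eqref{eq:cover} and the collection runs supply $q_i+L$ samples from every row.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The generative learner makes at most $2NK(1)+SA(L+1)$ queries. This is at most
$4NK(1)$, because $SA\le K(1)R/\Delta$ and $N\ge LR/\Delta$.
Lemma~\ref{lem:stat} gives correctness.

The trajectory learner uses $(J+1)T=\widetilde O(NK(D)+dSAD)$ steps. Condition
on the pilot, and generate all later transitions from independent infinite
streams, one for each row. Whenever \eqref{eq:cover} holds,
Lemma~\ref{lem:stat} applies to the first $q_i+L$ entries of these streams,
whether or not they are collected. A union bound with Lemma~\ref{lem:collect}
finishes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}
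Assume the conditions of Theorem~\ref{thm:lower}. One construction serves both
access models. Its parameter is a delay $t$, with $t=1$ for generative access
and $t=\min\{D/8,R^\circ/\Delta\}$ for a trajectory. Put
\[
 B=H^\circ/16,\qquad \rho=\Delta/2,\qquad w_i=\min\{1,t/\phi_i\}.
\]
The hypotheses give $t\ge1$ and
\begin{equation}\label{eq:scales}
 t\Delta\le R^\circ\le kR^\circ\le B/8.
\end{equation}

\paragraph{Roles of the states.}
Recall that $x$ has a zero-cost action. Let $z\ne x$ have an action of cost
$R^\circ$, which we call the \emph{toll}. Let $y$ have
$\underline c_y=\Delta$. Then $y\ne x$, while $y=z$ is allowed.

Put $G=\lfloor(S-3)/4\rfloor\ge2$. Among the states outside $\{x,y,z\}$, the
$G$ with the largest $\sum_aw_{sa}$ are \emph{test states}, and their rows are
\emph{test rows}. Choose $G$ further states as \emph{leak states}. At least
$2G$ states remain. Arrange them in breadth-first order as an $A$-ary tree
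with root $o$, and assign a distinct deterministic action to each edge leaving
a parent. The tree has height at most $k$, and at least half of its vertices
are leaves. Choose $G$ leaves as \emph{waiting states}. Form $G$ disjoint
gadgets $(u,s,v)$, each with a waiting state $u$, a test state $s$ and a leak
state $v$.

\paragraph{The potential.}
Set $h(x)=0$, $h(o)=2B$ and $h(z)=4B$. If $y\ne z$, set $h(y)=4B+\Delta$.
Along a tree edge with row $j$, set
$h(\text{child})=h(\text{parent})-(c_j-\rho)$. In each gadget set
\[
 h(s)=h(u)-t(\underline c_u-\rho),\qquad h(v)=h(s)+2t\Delta.
\]
By \eqref{eq:scales}, all tree and gadget states have potential in
$[3B/2,5B/2]$. For a test row $i$ in gadget $(u,s,v)$, define
\[
 e_i=c_i-\rho+2t\Delta,\qquad p_i=\frac{e_i}{h(v)},\qquad
 p_v=\frac{h(v)-h(u)+\rho-\underline c_v}{4B-h(u)}.
\]

\paragraph{The kernels.}
Besides its tree edges, the base kernel has the following rows.
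\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Row & Moves to & With probability & Otherwise to\\\midrule
one zero-cost action at $x$ & $o$ & $\Delta/(4B)$ & $x$\\
other actions at $x$ & $o$ & $1$ & \\
every action at $u$ & $s$ & $1/t$ & $u$\\
test row $i$ at $s$ & $x$ & $p_i$ & $v$\\
one cheapest action at $v$ & $z$ & $p_v$ & $u$\\
the toll at $z$ & $x$ & $(R^\circ-\rho)/(4B)$ & $z$\\
every action at $y$, if $y\ne z$ & $z$ & $1/2$ & $y$\\
all remaining rows & $y$ & $1$ & \\
\bottomrule
\end{tabular}
\end{center}
For each test row $i$, \emph{alternative $i$} replaces $p_i$ by $(1+\xi)p_i$,
where $\xi=40\epsilon/\Delta\le1$.

The probabilities make all test rows equally good in the base kernel, whatever
their costs. The leak adds a penalty of order $t\Delta$ to each circuit of a
gadget. This keeps $e_i$ positive and of order $\max\{c_i,t\Delta\}$, even in a
gadget whose states are all cheap. In alternative $i$, a policy can use row $i$
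with frequency of order $\Delta/e_i$ and save $\xi e_i$ at each use. Detecting
this takes about $B/(\xi^2e_i)$ samples of the row. On a trajectory each sample
takes $t$ steps, so the row accounts for about
\[
 \frac{tB}{\xi^2e_i}\asymp\frac{H^\circ\Delta\,w_i}{\epsilon^2}
\]
steps. Appendix~\ref{app:lower} proves these claims and sums over rows.

\section{Discussion and Conclusion}
Generative and trajectory access have the same worst case over reward tables,
but they can differ by a factor of $\min\{A,D\}$ on a given table. For regular
tables, Corollary~\ref{cor:match} determines how far knowledge of the table
can reduce the leading term of \citet{wang}. It also shows that the diameter
can affect that term through $K(D)$ when the span is held fixed.

Some regularity condition is necessary. Suppose that $x$ has one action of
cost zero, that its other actions cost $R$, and that all remaining rows cost
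$\Delta$. A policy using the zero-cost action has average cost at most
$\Delta$, and every other policy has average cost at least $\Delta$. A learner
may therefore replace $R$ by $\Delta$, solve the new problem, and then select
the zero-cost action at $x$. Without a span constraint, the complexity thus
scales with $DR^\circ=D\Delta$ and not with $DR$.

Two questions remain. We do not have a tight formula for tables dominated by a
few states. For dense kernels, our additive terms $SAD$ and $dSAD$ also differ,
although this does not affect the coefficient of $1/\epsilon^2$.

\appendix
\section{Proofs of the Upper Bounds}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:stat}}
We use the leave-one-out argument of \citet{aky}. Clipped discounted planning
appears in \citet{zc25}. Extend each row's samples to an infinite independent
stream, so that $\widehat Q_i$ is always the empirical law of $N$ independent
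draws from $Q_i$. Put
\[
 \beta=\frac{\alpha}{8H\Delta},\qquad \psi(\zeta)=\zeta-\beta\zeta^2,
\]
and apply $\psi$ to vectors coordinatewise. On $[0,2H]$ we have
$1-\alpha/(2\Delta)\le\psi'\le1$.

\paragraph{A variance inequality.}
Let $V\in[0,2H]^S$, $|f|\le\Delta$ and $\kappa\ge0$. We claim that
\begin{equation}\label{eq:concave}
 f+Q_iV\le V(s_i)+\kappa
 \quad\Longrightarrow\quad
 f+Q_i\psi(V)\le\psi(V(s_i))+\kappa+\frac\alpha2-\beta\Var_{Q_i}(V).
\end{equation}
Indeed, $Q_i\psi(V)=\psi(Q_iV)-\beta\Var_{Q_i}(V)$. By the mean value theorem,
$\psi(Q_iV)-\psi(V(s_i))\le\sigma(\kappa-f)$ for some
$\sigma\in[1-\alpha/(2\Delta),1]$. This is at most $\kappa-f+\alpha/2$.

\paragraph{Concentration.}
Fix $V\in[0,2H]^S$ independent of the draws for row $i$. Since
$e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$, a Chernoff bound with parameter
$\beta$ gives, for either sign,
\begin{equation}\label{eq:bern}
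 \pm(\widehat Q_i-Q_i)V\le\beta\Var_{Q_i}(V)+\frac{L}{\beta N}
 \le\beta\Var_{Q_i}(V)+\frac\alpha4
\end{equation}
except with probability $e^{-L}$.

Normalize $h^*$ to lie in $[0,H]^S$. Let $\Theta$ be the set of at most $22$
grid points $\theta$ in $[\rho^*-20\alpha,\rho^*+\alpha]$. For
$\zeta\in[0,2H]$, let $V_\theta^{s,\zeta}$ be the fixed point of
$\mathcal T_\theta$ with its output at $s$ replaced by $\zeta$. This vector
does not depend on the draws at $s$. It equals $V_\theta$ when
$\zeta=V_\theta(s)$. By contraction, it is $1$-Lipschitz in $\zeta$ for the sup
norm. For every row $i$ we require the following events.
\begin{enumerate}
\item[(a)] At most $q_i+L$ coins show heads. Since $N\lambda_i\le q_i/2$, this
fails with probability at most $\exp((e-1)q_i/2-q_i-L)\le e^{-L}$.
\item[(b)] $\|\widehat Q_i-Q_i\|_1\le S\sqrt{L/(2N)}\le S\alpha/(8\Delta)$. By
Hoeffding's inequality, this fails with probability at most $2Se^{-L}$.
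\item[(c)] Inequality \eqref{eq:bern} holds with the plus sign for $\psi(h^*)$.
\item[(d)] It holds with the minus sign for $V_\theta^{s_i,\zeta}$, for all
$\theta\in\Theta$ and all of the at most $3HS/\Delta$ multiples $\zeta$ of
$\Delta/S$ in $[0,2H]$.
\end{enumerate}
The total failure probability is at most
$SA\cdot72(HS/\Delta)e^{-L}\le\delta/2$. Assume that all these events hold.

The variance is $2H$-Lipschitz on $[0,2H]^S$. By (b), the map
$V\mapsto(Q_i-\widehat Q_i)V-\beta\Var_{Q_i}(V)$ therefore has Lipschitz
constant at most $S\alpha/(8\Delta)+2\beta H\le S\alpha/(4\Delta)$. Here
$S\ge2$ because $\Delta>0$. Rounding $V_\theta(s_i)$ to the grid in (d) gives
\begin{equation}\label{eq:fitted}
 (Q_i-\widehat Q_i)V_\theta\le\beta\Var_{Q_i}(V_\theta)+\alpha/2
 \qquad(\theta\in\Theta).
\end{equation}

\paragraph{Every grid point $\theta\ge\rho^*$ is accepted.}
Let $i$ attain the minimum in \eqref{eq:bellman} at $s$. Then
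$f_i^\theta+Q_ih^*-h^*(s)=\lambda_i(\rho^*-\theta)\le0$. Since $\psi$ is
$1$-Lipschitz, $\Var_{Q_i}(\psi(h^*))\le\Var_{Q_i}(h^*)$. Combining
\eqref{eq:concave} with (c) gives
\[
 f_i^\theta+\widehat Q_i\psi(h^*)\le\psi(h^*(s))+3\alpha/4.
\]
As $\psi(h^*)\ge0$, it follows that $\mathcal T_\theta\psi(h^*)\le\psi(h^*)$.
Monotonicity gives $V_\theta\le\psi(h^*)\le H$.

\paragraph{An accepted $\theta\in\Theta$ gives a good policy.}
Let $i$ be the row that the policy for $\theta$ selects at $s$. The upper clip
is inactive and $(1-\gamma)H=\alpha$, so
$f_i^\theta+\widehat Q_iV_\theta\le V_\theta(s)+2\alpha$. Apply
\eqref{eq:fitted}, and then \eqref{eq:concave} with
$\kappa=5\alpha/2+\beta\Var_{Q_i}(V_\theta)$. The variances cancel, and
division by $\lambda_i$ leaves
\[
 c_i-\theta+P_i\psi(V_\theta)-\psi(V_\theta(s))\le3\alpha/\lambda_i.
\]
Let $\mu\in\Omega$ be the limiting average occupation of this policy from any
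initial state, and let $\bar\rho=\mu\cdot c$ be its average cost. Averaging the
last display and using \eqref{eq:cover},
\[
 \bar\rho-\theta\le3\alpha\sum_i\frac{\mu_i}{\lambda_i}
 \le6\alpha\sum_i\mu_i\phi_i\le6\alpha\Bigl(1+\frac{\bar\rho}\Delta\Bigr).
\]
Since $\theta\le\Delta$ and $\alpha\le\Delta/20$, this first gives
$\bar\rho\le2\Delta$ and then $\bar\rho\le\theta+18\alpha$.

\paragraph{Conclusion.}
Because $\bar\rho\ge\rho^*$, the points of $\Theta$ below $\rho^*-18\alpha$ are
rejected. If some grid point lies below $\rho^*-20\alpha$, then $\Theta$
contains such a rejected point. As $V_\theta$ is nonincreasing in $\theta$, all
smaller grid points are rejected too. The smallest accepted point therefore
lies in $\Theta$, and its policy has average cost at most
$\rho^*+19\alpha<\rho^*+\epsilon$ from every state. \qed

\subsection{Progress in a Run}
For $b\ge0$ let $g(b)=\max_{\mu\in\Omega}\mu\cdot b$. From any state, any
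strategy satisfies
\begin{equation}\label{eq:excursion}
 \E\sum_{\tau<n}b_{i_\tau}\le(n+D)g(b),
 \qquad\text{and in particular}\qquad b_i\le2Dg(b).
\end{equation}
To see this, append a route of expected length at most $D$ back to the initial
state. The expected row counts of the whole excursion are balanced and have
total mass at most $n+D$.

Call an episode \emph{productive} if its total auxiliary reward is at least
$Dg(b)/2$.

\begin{lemma}\label{lem:run}
Suppose each episode's reward $b$ is determined by the preceding history. With
probability at least $1-2\eta$, a run has at least $m/256$ productive episodes.
\end{lemma}
\begin{proof}
For $n$ samples from a law with at most $d$ atoms, the KL divergence of the
empirical law from the true law exceeds $\Lambda/n$ with probability at most
$(n+1)^de^{-\Lambda}$ \citep[Theorem~11.2.1]{ct}. Also
$1-\aff\le\mathrm{KL}/2$. Hence $P_i\in\mathcal P_i$ for all rows throughout
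the run, except with probability $\eta$. Consider an episode that starts with
these inclusions. Since $\sqrt{1-\aff}$ is a metric, every $p\in\mathcal P_i$
satisfies
\[
 1-\aff(p,P_i)\le\omega_i:=8\Lambda/(n_i+1).
\]

Let $\mathbb Q$ be the law of the episode under the maximizing transition
vectors. Let $X$ be its total reward and put $M_j=\max U_j$. Starting from a
stationary flow shows that $M_{4D}\ge4Dg(b)$. Also $M_{4D}\le2M_{2D}$. Under
$P$, a maximizer of $U_{2D}$ can be reached within $2D$ steps with probability
at least $1/2$. Therefore
$\E_{\mathbb Q}X\ge M_{2D}/2\ge M_{4D}/4$. The conditional expected remaining
reward never exceeds $M_{4D}$, so
$\E_{\mathbb Q}X^2\le2M_{4D}\E_{\mathbb Q}X$. The Paley--Zygmund inequality
gives
\[
 \mathbb Q(X\ge Dg(b)/2)\ge\mathbb Q(X\ge\E_{\mathbb Q}X/2)\ge1/32.
\]

We pass to the true law by a Hellinger chain argument of the kind used by
\citet{fkqr}. Call the episode \emph{informative} if the sum of
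$\omega_{i_\tau}$ over its steps exceeds $2^{-13}$. Stop the path as soon as a
selected row makes the sum exceed this value, before its successor is drawn.
The affinity between the two laws of the stopped path is the expected product
of the one-step affinities, taken under the normalized geometric means of the
two transition vectors. Each such product is at least $1-2^{-13}$. The total
variation distance is thus at most $\sqrt{2\cdot2^{-13}}=1/64$. The stopped
path determines the event ``productive or informative'', so this event has
true conditional probability at least $1/64$.

Count an episode as a success if it is productive, is informative, or starts
without the inclusions. By a Chernoff bound there are at least $m/128$
successes, except with probability $e^{-m/512}\le\eta$. An informative episode
with visit counts $\nu_i$ increases $\sum_i\ln(n_i+1)$ by at least
\[
 \ln\Bigl(1+\sum_i\frac{\nu_i}{n_i+1}\Bigr)\ge\frac{2^{-17}}\Lambda.
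\]
There are therefore at most $2^{17}\Lambda SA\ln(T+1)\le m/256$ informative
episodes.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:collect}}
\paragraph{Coverage.}
Let $\bar b_i=\min\{1,D/\phi_i\}/q_i$. Every pilot reward dominates $\bar b$.
At most $SA\log_2(T+1)\le m/512$ episodes have $\nu_i>n_i+1$ for some $i$. Any
other episode has total reward at most
\[
 \sum_i\min\{1,D/\phi_i\}\log_2\Bigl(1+\frac{\nu_i}{n_i+1}\Bigr),
\]
and these bounds sum to at most $K(D)\log_2(T+1)$. On the event of
Lemma~\ref{lem:run}, at least $m/512$ of those episodes are productive. By
\eqref{eq:m},
\[
 g(\bar b)\le\frac{2^{12}K(D)\log_2(T+1)}T\le\frac1{8N}.
\]
Rows with $\phi_i\le D$ contribute at most $g(\bar b)$ to $\sum_i\mu_i/q_i$.
For the other rows, \eqref{eq:excursion} gives $1/q_i\le2g(\bar b)\phi_i$.
Since $\phi_i\ge1$, we obtain
$\sum_i\mu_i/q_i\le3g(\bar b)\sum_i\mu_i\phi_i$, which proves
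\eqref{eq:cover}.

\paragraph{Size of the quotas.}
We need only a weak form of the trajectory flow bound of \citet{wang}, and we
prove it by Khas'minskii's moment argument. Fix a nonempty set $I$ of rows and
put $g_I=g(\mathbf 1_I)$, so that $g_I\ge1/(2D)$. Let $X$ count visits to $I$
in one pilot episode. By \eqref{eq:excursion}, the conditional expected number
of remaining visits is always at most $5Dg_I$. Expand $X^j$ over ordered times
and condition successively. This gives $\E X^j\le j!(5Dg_I)^j$, and hence
$\E\exp(X/(10Dg_I))\le2$, conditionally on the history before the episode.

The pilot therefore visits $I$ more than $20mDg_I=5Tg_I$ times with
probability at most $2^me^{-2m}\le e^{-m}$. A union bound over $I$ costs
$2^{SA}e^{-m}\le\eta$. Since $SA(L+1)\le T/(2D)\le Tg_I$, we may assume that
\begin{equation}\label{eq:demand}
 \sum_{i\in I}(q_i+L)\le6Tg_I\qquad\text{for every nonempty }I.
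\end{equation}

\paragraph{Collection.}
Suppose that a collection run satisfies Lemma~\ref{lem:run} and ends with a
nonempty set $I$ of unfinished rows. All its rewards dominate $\mathbf 1_I$. At
most $SA\le m/512$ of its episodes finish a row. In every other episode, each
unit of reward removes one unit of outstanding demand. The run thus removes at
least $(m/512)Dg_I/2=2^{-12}Tg_I$ units. By \eqref{eq:demand}, this is at least
$2^{-15}$ times the demand that remains. Each run therefore divides the demand
by at least $1+2^{-15}$. The initial demand is at most $2T$, so none is left
after $J$ runs. The total failure probability is at most
$3\eta+2J\eta=\delta/2$. \qed

\section{Proof of the Lower Bound}\label{app:lower}
We use the kernels of Section~\ref{sec:lower}.

\subsection{Membership in the Class}
We have $3t\Delta/2\le e_i\le c_i+2t\Delta$. The numerator of $p_v$ equals
$2t\Delta-t(\underline c_u-\rho)-(\underline c_v-\rho)$, which lies in
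$[t\Delta,3t\Delta]$. Both denominators are at least $3B/2$. By
\eqref{eq:scales},
\begin{equation}\label{eq:probs}
 0<p_i\le\frac{2e_i}{3B}\le\frac14,\qquad
 0<p_v\le\frac{2t\Delta}B\le\frac14.
\end{equation}
All kernels are therefore well defined, and each row has at most two
successors. The toll succeeds with probability at least $R^\circ/(8B)$.

To reach $x$ from a tree state, descend to a leaf and move to $y$, passing
through the gadget if the leaf has one. Then move to $z$ and repeat the toll.
Stop early if $x$ is reached. From any other state, use the relevant final part
of this route.

From $x$, one step reaches $o$. The tree then leads to any tree state, and one
wait leads on to any test state. An attempt to continue to the leak state
succeeds with probability at least $1/2$ and otherwise returns to $x$. From a
leak state, $y$ and $z$ are reached within three expected steps.

In every kernel, any two states are thus joined by a route that uses, in
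expectation, at most $3t$ waiting steps, $8B/R^\circ$ toll steps and
$3k+11\le14k$ other steps. Waiting can use a cheapest action. The diameter and
the span are therefore at most
\[
 3t+8B/R^\circ+14k\le D
 \qquad\text{and}\qquad
 3t\Delta+8B+14kR\le H,
\]
respectively. All kernels belong to $\mathcal M(D,H,2)$.

\subsection{Near-Optimal Policies}
Define the residual of row $j$ as $c_j-\rho+P_jh-h(s_j)$. The average cost of a
stationary flow is $\rho$ plus its average residual.

In the base kernel, substitution shows that the residual is zero on the tree
edges, the test rows, the toll, the chosen actions at $x$ and at the leak
states, and the cheapest actions at the waiting states. All other residuals are
nonnegative:
\begin{itemize}
\item Other actions at a waiting state have the same transitions and no smaller
cost.
\item Other actions at $x$ raise $h$ by $2B$, and every move to $y$ from a
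different state raises $h$ by at least $\Delta$. Both amounts exceed $\rho$.
\item A row at $y$ other than the toll costs at least $\Delta$ and lowers $h$
by at most $\Delta/2$ in expectation.
\end{itemize}
In alternative $i$ only the residual of row $i$ changes. It becomes
$-\xi p_ih(v)=-\xi e_i$.

Fix alternative $i$, with gadget $(u,s,v)$. Consider the policy that follows
the tree from $o$ to $u$, plays row $i$ at $s$, and uses the zero-residual
actions listed above at $x,z,u,v$. These states and the tree path form a closed
irreducible class. The expected time from $x$ or $z$ to $u$ is at most
\[
 8B/R^\circ+4B/\Delta+k\le13B/\Delta.
\]
By \eqref{eq:probs}, $2p_i+p_v\le8e_i/(3B)$. The mean return time to $s$ is
therefore at most
\[
 2+t+(2p_i+p_v)\frac{13B}\Delta\le\frac{37e_i}\Delta.
\]
Row $i$ has frequency at least $\Delta/(37e_i)$, so
\[
 \rho^*\le\rho-\xi\Delta/37<\rho-\epsilon.
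\]

An $\epsilon$-optimal policy must consequently have a recurrent class of
average cost below $\rho$. That class uses row $i$, so it contains $s$, $x$ and
$o$. The gadget can be entered only from the parent of $u$, and each nonroot
internal tree state can be entered only from its own parent. The policy must
therefore choose every tree edge from $o$ to $u$, and must choose row $i$ at
$s$. Let $E_i$ be the event that the output policy makes these choices. The
events $E_i$ are pairwise disjoint.

\subsection{Counting Samples}
This step follows \citet{wang}. Consider a correct learner with budget $T$.
Let $N_i$ be its number of samples of row $i$. Write $\mathbb P_0$ and
$\mathbb P_i$ for the laws of its transcript under the base kernel and
alternative $i$. Bounding the Bernoulli divergence by the chi-squared
divergence and using $(1+\xi)p_i\le1/2$, the chain rule gives
\[
 \mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)
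 \le2\xi^2p_i\,\E_0N_i\le\frac{4\xi^2t\Delta}{Bw_i}\,\E_0N_i.
\]
The second inequality uses \eqref{eq:probs} and
$e_i\le3\max\{c_i,t\Delta\}=3t\Delta/w_i$.

Correctness gives $\mathbb P_i(E_i)\ge1-\delta$. Disjointness gives
$\mathbb P_0(E_i)\le1/2$ for all test rows except at most one. For these rows,
data processing yields
\[
 \mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)
 \ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac14\ln(1/\delta).
\]
Let $W$ be the sum of $w_i$ over test rows. Since $W\ge G\ge2$ and $w_i\le1$,
omitting one row leaves weight at least $W/2$. Hence
\begin{equation}\label{eq:count}
 \sum_{i\text{ test}}\E_0N_i\ge\frac{BW\ln(1/\delta)}{32\xi^2t\Delta}.
\end{equation}

The left side is at most $T/t$ in both models. For generative access this is
immediate, since $t=1$. For a trajectory, start at $x$. Test states have no
self-loops, and every step enters a test state with conditional probability at
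most $1/t$. Thus \eqref{eq:count} gives
\[
 T\ge\frac{B\Delta W}{51200\,\epsilon^2}\ln\frac1\delta.
\]
At most $4G+4\le6G$ states lie outside $\{x,y,z\}$, so the test states carry at
least one sixth of their weight. For $t=1$ this gives $W\ge K^\circ(1)/6$. For
$t=\min\{D/8,R^\circ/\Delta\}$, every row outside $x$ has
$\phi_i\le R^\circ/\Delta$, and hence $w_i=\min\{1,D/(8\phi_i)\}$. This gives
$W\ge K^\circ(D)/48$. Both $1/\epsilon^2$ terms of Theorem~\ref{thm:lower}
follow.

\subsection{The Additive Term}
As in \citet{tdk}, we use a rarely visited state whose exit action must be
learned. Arrange all states other than $x$ and $y$ in a breadth-first $A$-ary
tree. One zero-cost action at $x$ is a self-loop, and the other actions there
lead to the root. Unused actions at internal vertices lead to $x$. At each leaf
one action leads to $x$ and the others are self-loops. There are
$n\ge(S-2)(A-1)/2\ge SA/5$ such leaf loops.

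For a leaf loop $i$ and $a\in\{1,2\}$, kernel $(i,a)$ lets row $i$ move to $y$
with probability $2/D$. At $y$, action $a$ leads to $x$ and all other actions
are self-loops. The diameter is at most $2(k+1)+D/2\le D$, and $\rho^*=0$.

To bound the span, let $h_0(s)\le(k+1)R$ be the least cost of reaching $x$
through deterministic rows. The right side of \eqref{eq:bellman} defines a
monotone operator that preserves nonnegativity and does not increase $h_0$. Its
iterates from $h_0$ decrease to a solution in $[0,(k+1)R]^S$. The kernel
therefore belongs to $\mathcal M(D,H,2)$. Since $\underline c_y=\Delta>\epsilon$,
a correct output must play $a$ at $y$.

Run a trajectory learner with budget $T$ from $x$ on the reference kernel in
which no leaf loop is modified. Some leaf loop $i$ has $\E N_i\le T/n$. Under
kernel $(i,a)$, the probability of never reaching $y$ equals the reference
expectation of $(1-2/D)^{N_i}$. By Jensen's inequality, this is at least
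$\exp(-4T/(nD))$. On that event the transcript has the same law for $a=1$ and
$a=2$. For one of these two kernels, the learner therefore errs with
probability at least $\frac12\exp(-4T/(nD))$. Correctness forces
\[
 T\ge\frac{SAD}{20}\ln\frac1{2\delta}.
\]
Taking the larger of the two trajectory bounds completes the proof of
Theorem~\ref{thm:lower}. \qed

\end{document}
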